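\documentclass{article}
\usepackage{times,amssymb,amsthm,amsmath}
\newcommand{\dl}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\subR}{\sqsubseteq_{\R}}
\newcommand{\mn}[1]{\mathsf{#1}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Finite Query Answering with Nominals, Inverses and Counting:\\ A Dichotomy for Regular Role Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite query entailment asks whether a union of conjunctive queries holds in all finite models of a knowledge base. Gogacz, Ib\'a\~nez-Garc\'ia and Murlak proved it decidable for \dl{SOI}, \dl{SOF} and \dl{SIF}, where transitive roles meet two of three features: nominals, inverses and functionality. We admit all three, with qualified counting over simple roles, and determine exactly which regular role boxes preserve decidability. Call a role box \emph{benign} if, whenever it entails $r\circ u\sub r$ for a composition $u$ of roles and tests, it also entails that $u$ is transitive. We show that finite query entailment is decidable for \dl{SROIQ} knowledge bases with benign role boxes. For every other regular role box it is undecidable, already with one nominal and one functional role. Being benign is decidable. For \dl{SHOIQ} it means that the subroles of each transitive role are transitive and linearly ordered. We establish decidability only, without complexity bounds.
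\end{abstract}

\section{Introduction}

In ontology mediated query answering one looks for the answers that follow from data together with an ontology. Typically the ontology is written in a description logic (DL) and the query is a union of conjunctive queries (UCQ). If the world being described is finite, only finite models should count. This can change the answers as soon as the logic has transitive roles, or both inverses and counting. It also calls for different methods, because unravelling a model destroys finiteness.

Gogacz, Ib\'a\~nez-Garc\'ia and Murlak \cite{GIM18} proved that finite query entailment is \textsc{2ExpTime}-complete for \dl{SOI}, \dl{SOF} and \dl{SIF}. Each of these logics omits one of nominals (\dl{O}), inverses (\dl{I}) and functionality (\dl{F}), and the case of \dl{SOIF} was left open there. With role hierarchies added, that is, for \dl{SHOIF}, the problem is undecidable by a result of Rudolph \cite{Rud16}. In this paper we keep all three features and locate the border of decidability among all role boxes (RBoxes) of \dl{SROIQ} \cite{HKS06}, the logic behind OWL~2.

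The results of \cite{GIM18} have been extended in several directions. Danielski and Kiero\'nski \cite{DK19} cover \dl{SHOI}. Counting over transitive roles is treated in \cite{GGIJM19}, and transitive closure and path queries in \cite{GGGIM20,GGIM22}. Bednarczyk and Kiero\'nski \cite{BK22} handle local queries in \dl{ZOI} and \dl{ZOQ}, and partially finite models are studied for \dl{S} in \cite{GMPRS26}. None of these results allows nominals, inverses and counting together, and neither does Pratt-Hartmann's theorem on the guarded two-variable fragment with counting \cite{PH09}. For this combination, Rudolph and Glimm \cite{RG10} proved decidability over \emph{unrestricted} models, for queries that use only simple roles.

\paragraph{Contributions.} We prove a dichotomy for regular RBoxes (Theorem~\ref{thm:main}). If the RBox is \emph{benign}, meaning that it propagates roles only along transitive compositions, then finite UCQ entailment in \dl{SROIQ} is decidable. Counting is restricted to simple roles, as usual, but queries may use all roles. For each RBox that is not benign the problem is undecidable, even if the only functional role does not occur in the RBox. The criterion itself is decidable.

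Plain transitivity declarations are benign, so the decidable side contains the three logics of \cite{GIM18} as well as \dl{SOIF}. It also contains nested transitive roles and recursive role chains. For example, $\mn{locatedIn}\circ\mn{partOf}\sub\mn{locatedIn}$ on its own leads to undecidability, but decidability returns once $\mn{partOf}$ is declared transitive. We extend the decidability result of \cite{GIM18}, not its \textsc{2ExpTime} bound.

Several ingredients are borrowed. Balancing types by linear equations and rewiring copies of a model to remove short cycles are standard \cite{LST05,PH09}. Alternating two kinds of finite structures along a tree follows the treatment of \dl{SIF} in \cite{GIM18}. Lemma~\ref{lem:hubs} is a finite counterpart of the way Rudolph and Glimm avoid new nominals \cite{RG10}. Maximal witnesses come from selective filtration in transitive modal logics \cite{Fine85}. Our reduction forces equalities by forbidding a definable order, in the spirit of \cite{Rud16}.

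\section{Preliminaries}

A \emph{role} is a role name $r$ or its inverse $r^-$. For a word $w$ of roles, $w^-$ is the reversed word with all letters inverted. An \emph{RBox} $\R$ is a finite set of inclusions $w\sub r$, where $r$ is a role name and $w$ denotes a composition. The empty word denotes the identity. As in \cite{HKS06}, $\R$ is \emph{regular} if there is a strict partial order $\prec$ on its role names, extended to roles by ignoring inversion, such that each inclusion has one of the forms
\[ rr\sub r,\qquad r^-\sub r,\qquad w\sub r,\qquad wr\sub r,\qquad rw\sub r,\]
with all letters of $w$ below $r$. The first two forms declare $r$ and $r^-$ \emph{transitive} and \emph{symmetric}, respectively. All RBoxes in this paper are regular. The \emph{non-simple} roles form the least set closed under inverses that contains $r$ whenever $\R$ has an inclusion $v\sub r$ with $|v|\ge2$ or with $v$ a non-simple role. Other roles are \emph{simple}.

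A \dl{SROIQ} \emph{knowledge base} (KB) $\K$ consists of an RBox $\R$, a TBox and an ABox. Number restrictions, $\mn{Self}$ concepts and role disjointness axioms use only simple roles; we count the last as part of the TBox. We omit the universal role, which can be eliminated by guessing which concepts are nonempty. Individual names denote themselves. Queries are Boolean UCQs. A \emph{counter-model} for $Q$ is a model of $\K$ in which $Q$ has no match, and $Q$ is \emph{finitely entailed} if it has no finite counter-model.

For the decidability proof we may assume that there is at least one individual, the ABox is empty, and all TBox axioms have the forms
\begin{gather*}
A_1\sqcap\dots\sqcap A_i\sub B_1\sqcup\dots\sqcup B_j,\qquad A_a\equiv\{a\},\qquad A\sub\exists t.B,\\
A\sub{\ge}k\,s.B,\qquad A\sub{\le}k\,s.B,\qquad A\sub\exists s.\mn{Self},
\end{gather*}
with $t$ non-simple and $s$ simple. Indeed, assertions can be written using nominals. The usual normalisation then leaves, besides these forms, only $A\sub\forall r.B$, $\exists s.\mn{Self}\sub A$ and role disjointness. Using complementary concept names, each such axiom says that some conjunctive query has no match, so it can be moved to $Q$.

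A \emph{walk} in an interpretation $\I$ with \emph{label} $s_1\cdots s_k$ is a sequence $d_0,\dots,d_k$ with $(d_{i-1},d_i)\in s_i^\I$ for all $i$. Let $\I^*$ be the least model of $\R$ obtained from $\I$ by adding edges. For each role $r$ there is a computable regular language $L(r)$ such that $(d,e)\in r^{\I^*}$ iff $\I$ has a walk from $d$ to $e$ with label in $L(r)$ \cite{HKS06}.

We shall need the shape of these languages. For symmetric $r$ we may assume that, along with $w\sub r$, $wr\sub r$ or $rw\sub r$, the RBox contains $w^-\sub r$, $rw^-\sub r$ or $w^-r\sub r$, respectively. For a role name $r$, the language $L(r)$ is accepted by the \emph{scheme} of $r$, an automaton with initial state $0$, final state $1$, and the following transitions:
\begin{itemize}
\item $0\to1$ reading $r$, or $r^-$ if $r$ is symmetric; we call these \emph{top letters};
\item $1\to0$ reading nothing, if $r$ is transitive;
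\item for each inclusion $w\sub r$, $wr\sub r$ or $rw\sub r$ with $w=s_1\cdots s_k$ below $r$, a transition $0\to1$, $0\to0$ or $1\to1$, respectively, reading any word from $L(s_1)\cdots L(s_k)$.
\end{itemize}
The scheme of $r^-$ is the mirror image, so $L(r^-)=L(r)^-$. All letters other than top letters are below $r$. Consequently, a factor of a word from $L(r)$ that begins and ends with top letters is itself in $L(r)$. If $r$ is simple, each word in $L(r)$ is empty or a single simple role.

\section{Benign RBoxes}\label{sec:benign}

A \emph{test} is a concept built from $\top$ using $\sqcap$ and existential restrictions. A \emph{chain} is a word whose letters are roles and tests. It denotes the composition of its letters, where a test denotes the identity on its extension. A chain is \emph{proper} if it has a role letter. Inversion $u^-$ leaves tests unchanged. We write $u\subR v$ if $u$ is contained in $v$ in all models of $\R$.

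\begin{definition}
An RBox $\R$ is \emph{benign} if $ru\subR r$ implies $uu\subR u$, for all roles $r$ and chains $u$ over the role names of $\R$.
\end{definition}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Finite UCQ entailment is decidable for \dl{SROIQ} KBs with benign regular RBoxes, the RBox being part of the input.
\item[(b)] Fix any regular RBox that is not benign. Then finite UCQ entailment is undecidable for KBs with this RBox, and so is unrestricted entailment. This holds already for \dl{ALCOIF} TBoxes with one nominal and one functional role, which does not occur in the RBox.
\item[(c)] It is decidable whether a regular RBox is benign.
\end{enumerate}
\end{theorem}

For role hierarchies the criterion takes a simple form, derived in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:shoiq}
Fix a role hierarchy with transitivity declarations. Finite UCQ entailment for \dl{SHOIQ} KBs over this hierarchy is decidable iff the subroles of each transitive role, inverse roles included, are transitive and linearly ordered by inclusion. In particular, it is decidable for \dl{SOIF} and \dl{SOIQ}.
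\end{corollary}

To see how tests arise, let $t$ be symmetric and transitive, $s$ transitive, and $ts\sub t$. An element with a $t$-successor has a $t$-loop, so $tu\subR t$ for $u=s\,s^-(\exists t.\top)$. As $u$ is not transitive, this RBox is not benign.

Part (a) of the theorem is proved in Sections~\ref{sec:cells} and~\ref{sec:tiles}, part (b) in Section~\ref{sec:undec}, and part (c) in Appendix~\ref{app:dec}. All three rest on a combinatorial description of benign RBoxes.

A chain $u$ with $p$ role letters can be drawn as a tree $P_u$. Its \emph{spine} is a path $0,\dots,p$ whose edges carry the role letters, and each test is attached to the spine as a side branch. We call $0$ the \emph{start} and $p$ the \emph{end}. Every finite tree with one role per edge and two marked nodes has this form. Note that $u\subR r$ iff $P_u$ has a walk from the start to the end with label in $L(r)$.

For proper $u$, let $Z_u$ be the two-way infinite concatenation of copies of $P_u$, with spine $\mathbb Z$. The \emph{position} of a node is the nearest spine point. The \emph{displacement} of a walk is the distance between the positions of its ends.

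\begin{definition}
A role $r$ \emph{crosses} a proper chain $u$ if the walks in $Z_u$ labelled by factors of words from $L(r)$ have unbounded displacement. A \emph{pivot} of $u$ is a role letter $t$ such that $u=a\,t\,b$ and $t\,b\,a\,t\subR t$ for some chains $a,b$.
\end{definition}

Crossing is not affected by inverting $r$ or $u$.

\begin{theorem}\label{thm:char}
The following are equivalent.
\begin{enumerate}
\item[(1)] $\R$ is benign.
\item[(2)] Every proper chain crossed by some role has a pivot.
\item[(3)] Whenever $ru\subR r$, for a role $r$ and a proper chain $u$ over the role names of $\R$, some role letter of $u$ crosses $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
(2)$\Rightarrow$(1). Let $ru\subR r$. If $u$ is not proper, then $uu\subR u$ trivially. Otherwise, for each $k$ there is a walk through $P_{ru^k}$ with label in $L(r)$. After its last visit to the start it traverses $P_{u^k}$. So $r$ crosses $u$, and a pivot gives $uu=a(tbat)b\subR atb=u$.

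(1)$\Rightarrow$(3). Let $u$ have $p$ role letters. We have $u^k\subR u$ for all $k\ge1$, so in $Z_u^*$ the chain $u$ relates $0$ to $kp$. Hence one of its role letters relates nodes whose positions differ by at least $k$. Some letter does so for infinitely many $k$, and it crosses $u$.

(3)$\Rightarrow$(2). Suppose that $u$ has $p$ role letters and no pivot, and let $r$ be $\prec$-minimal among the roles crossing $u$. Inverting $r$ if needed, we get walks between spine points that go arbitrarily far to the right and are labelled by factors of words from $L(r)$. Such a walk reads the letter of each spine edge that it passes.

No role letter $t$ of $u=atb$ is a top letter of $r$. Otherwise, take two consecutive copies of its edge passed by the walk. Consider the first traversal of the second copy, and the last earlier traversal of the first copy. The part of the walk spanned by these two traversals runs through $P_{tbat}$ and has its label in $L(r)$. As $t$ is equivalent to $r$, it would be a pivot. Thus all role letters of $u$ are below $r$.

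Let $Z^\circ$ be the component of the spine in $Z_u$ after deleting all edges whose role is not below $r$. Take one of our walks and fix a run of the scheme of $r$ on a word containing its label. A \emph{break} is a moment at which the run is between two transitions and the walk is in $Z^\circ$. The walk can leave $Z^\circ$ only by reading a top letter, and it returns along the same edge, so both ends of such an \emph{excursion} are breaks. Hence breaks cut the walk into excursions, which have displacement $0$, and parts of single transitions reading roles below $r$. The latter have bounded displacement by the minimality of $r$.

A walk that goes far enough therefore has arbitrarily many breaks with strictly increasing positions. Up to shifts by multiples of $p$, the tree $Z_u$ has finitely many nodes. So two of these breaks have the same state, and occur at a node $d$ and at its shift $d'$ by some $kp>0$. Let $v$ be the label between them. Obtain a proper chain $u'$ from $v$ by replacing each excursion with the test describing the tree it visits. Then $u'\subR v$. If the state is $1$, then $rv\in L(r)$, so $ru'\subR r$. If it is $0$, then $vr\in L(r)$, so $r^-(u')^-\subR r^-$.

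As $u'$ relates $d$ to $d'$ in $Z_u$, there is a homomorphism $Z_{u'}\to Z_u$ under which consecutive copies of $P_{u'}$ are shifted by $kp$. So every role crossing $u'$ crosses $u$. The role letters of $u'$ are below $r$, so none of them crosses $u'$. This contradicts (3).
\end{proof}

For a finite set of roles that is closed under inverses and includes those of the input, let $\A$ be the disjoint union of finite automata for the languages $L(r)$, without $\varepsilon$-transitions or useless states. A \emph{run} of $\A$ may begin and end in any states. For a chain $u$, let $\eta(u)$ be the set of tuples $(i,q,j,q')$, with $i,j\in\{\text{start},\text{end}\}$, such that $\A$ can run from $q$ to $q'$ along a walk from $i$ to $j$ in $P_u$.

Since $P_{uv}$ consists of $P_u$ and $P_v$ glued at one node, $\eta(uv)$ can be computed from $\eta(u)$ and $\eta(v)$. So $\eta$ is a morphism into a finite monoid of computably bounded size. The value $\eta(u)$ determines whether $u\subR r$. It also determines whether $u$ is \emph{traversable}, meaning that $\A$ has a run along some walk from the start to the end of $P_u$. Factors of traversable chains are traversable: cut the walk at its first arrival at the end of the factor and at its last earlier visit to the start of the factor. For the same reason, a proper chain is crossed by some role iff all its powers are traversable.

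\begin{lemma}\label{lem:shortcut}
Let $\R$ be benign. Given $c$, one can compute $\ell\ge1$ with the following property. Let $u$ be a traversable chain with more than $\ell$ role letters, and let their occurrences be coloured with $c$ colours. Then $u=\alpha\,t\,v\,t\,\beta$, where $t$ is a non-simple role, the two occurrences of $t$ have the same colour, $tvt\subR t$, and $\eta(\alpha t\beta)=\eta(u)$.
\end{lemma}

\begin{proof}
Place a cut after each role letter. To each pair of cuts, enclosing a factor $w$, assign $\eta(w)$ together with the set of triples $(\eta(a),t,\text{colour of }t)$ over all factorisations $w=atb$ with $t$ a role letter. For computably large $\ell$, Ramsey's theorem gives four cuts all of whose pairs get the same value. So $u=u_0u_1u_2u_3u_4$, where $u_1,u_2,u_3$ are proper, have the same triples, and have the same idempotent image $e$ under $\eta$.

All powers of $u_1$ are traversable, so $u_1=atb$ with $tbat\subR t$ by Theorem~\ref{thm:char}. It follows that $t\,b\,u_1a\,t\subR t$. Write $u_3=a'tb'$ with $\eta(a')=\eta(a)$ and with $t$ of the same colour. Put $\alpha=u_0a$, $v=bu_2a'$ and $\beta=b'u_4$. Then $\eta(tvt)=\eta(tbu_1at)$, so $tvt\subR t$. Moreover, $\eta(\alpha t\beta)=\eta(u_0)\,e\,\eta(u_4)=\eta(u)$. Finally, $t$ is non-simple because $L(t)$ contains a word of length at least~$2$.
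\end{proof}

\begin{lemma}\label{lem:simple}
If $\R$ is benign, each run of $\A$ reads at most $\kappa$ simple letters, where $\kappa$ is the number of states of $\A$.
\end{lemma}

\begin{proof}
Otherwise a simple letter lies on a cycle of $\A$, and some $L(r)$ has words with arbitrarily many simple letters. Take a $\prec$-minimal such $r$. It is non-simple, and each transition of its scheme reads boundedly many simple letters. So some transition on a cycle of the scheme reads a word $u$, over roles below $r$, that contains a simple letter. This transition can be repeated, so $r$ crosses $u$, and $u=atb$ has a pivot $t\prec r$. Then $t(bat)^k\subR t$ for all $k$, and the witnessing word of $L(t)$ has at least $k$ simple letters. This contradicts the choice of $r$.
\end{proof}

\section{From finite counter-models to small cells}\label{sec:cells}

In this section and the next, fix a normalised KB $\K$ with a benign RBox and a UCQ $Q$. ``Computable'' means computable from $\K$ and $Q$ alone.

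An edge is hard to redirect when both its ends depend on it. We first make this precise. An element $x$ \emph{counts} $y\ne x$ if $x\in A$, $(x,y)\in s$ and $y\in B$ for some axiom $A\sub{\le}k\,s.B$. Let $D$ be the sum of the numbers in all number restrictions of $\K$.

\begin{definition}
A \emph{support} of a model of $\K$ assigns to each element $x$ at most $D$ other elements, which $x$ \emph{owns}. They must include all elements that $x$ counts. Together with $x$, they must include enough witnesses for all at-least restrictions that apply to $x$. Two elements are \emph{tied} if they own each other. \emph{Cells} are the connected components of the graph of ties.
\end{definition}

Every model has a support. For non-simple roles we choose witnesses differently. Let $\mn{Pred}_t(y)$ be the set of $t$-predecessors of $y$. A model is \emph{stable} if, for each role $t$, there is no infinite strictly increasing sequence of sets $\mn{Pred}_t(y)$. Finite models are stable.

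A \emph{goal} is a pair $g=(t,B)$ coming from an axiom $A\sub\exists t.B$. In a stable model, for each inclusion-maximal set among the sets $\mn{Pred}_t(y)$ with $y\in B$, select one $y\in B$ that has this set. Call the selected elements \emph{$g$-targets}. Each element with a $t$-successor in $B$ has one that is a $g$-target. Moreover:
\begin{quote}
$(\star)$ If a chain $w$ with $tw\subR t$ relates a $g$-target $y$ to a $g$-target $y'$, then $y=y'$.
\end{quote}
Indeed, in this case $\mn{Pred}_t(y)\subseteq\mn{Pred}_t(y')$.

The rest of this section proves the following theorem.

\begin{theorem}\label{thm:cells}
One can compute $N$ such that, if $Q$ has a finite counter-model, then it has a stable, possibly infinite, counter-model with a support whose cells have at most $N$ elements.
\end{theorem}

Let $\ell$ be given by Lemma~\ref{lem:shortcut} for $c=2\gamma+1$, where $\gamma$ is the number of goals. Let $m\ge1$ bound the number of atoms in each disjunct of $Q$, and put
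\[\mu=2m(2\kappa+1),\qquad\lambda=\mu\ell,\qquad n=\mu\lambda .\]
A \emph{move} is either a single step along a simple role, or a walk that uses only non-simple roles and along which $\A$ has a run. The reverse of a move is a move. By Lemma~\ref{lem:simple}, a walk along which $\A$ has a run splits into at most $2\kappa+1$ moves.

Fix a finite counter-model $\M$ with a support and targets. We describe it by partial functions of three kinds.
\begin{itemize}
\item \emph{Ties.} Properly colour the edges of the graph of ties with $2D$ colours and orient them arbitrarily. Each colour gives a partial injection $f$. We treat $f$ and $f^{-1}$ as distinct function symbols.
\item \emph{Simple pointers.} These $D$ functions list, without repetitions, the elements owned by $x$ but not tied to $x$.
\item \emph{Goal pointers.} For each goal $g=(t,B)$, the function $g$ sends each element with a $t$-successor in $B$ to a $t$-successor that is a $g$-target.
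\end{itemize}
A tie or simple pointer $f$ \emph{carries} at $x$ all simple roles that relate $x$ to $f(x)$. A goal pointer $(t,B)$ carries just $t$. For a word $w$ of function symbols, $x\cdot w$ is the result of applying them to $x$ in order.

\paragraph{Bags.} Long walks along pointers could let a query see unboundedly many elements from a given one. Benignness allows us to prevent this.

\begin{lemma}\label{lem:bags}
For each element $x$ of $\M$ there is a finite rooted set $F_x$ with pointer functions, and a map $h$ from $F_x$ to $\M$ sending the root to $x$, such that:
\begin{enumerate}
\item[(i)] no pointer leads to the root, and $h(f(e))=f(h(e))$ for each node $e$ and pointer $f$, one side being defined iff the other is;
\item[(ii)] if each $e$ is joined to $f(e)$ by the roles that $f$ carries at $h(e)$, then each node $e$ reachable from the root in at most $\mu$ moves satisfies $h(e)=x\cdot w$ for a pointer word $w$ with $|w|\le\lambda$.
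\end{enumerate}
\end{lemma}

\begin{proof}
Consider first the tree of all pointer words $w$ such that $x\cdot w$ is defined, with $h(w)=x\cdot w$. It satisfies (i); we show that it satisfies (ii). If $e$ is reachable in $\mu$ moves, the path from the root to $e$ splits into at most $\mu$ stretches, each traversed from top to bottom by a part of one move. It suffices to shorten each stretch to at most $\ell$ pointers without changing the images of its ends.

A stretch with $k>\ell$ edges consists of goal pointers $g_1,\dots,g_k$. Let $x_0,\dots,x_k$ be the images of its nodes. The subtree visited while traversing it is $P_u$ for a traversable chain $u$, and $u$ holds in $\M$ with the spine mapped to $x_0,\dots,x_k$. Colour the $i$th role letter by $g_i$. Lemma~\ref{lem:shortcut} gives $u=\alpha tvt\beta$, with the two occurrences of $t$ at some $i<j$ such that $g_i=g_j$. By $(\star)$, $x_i=x_j$, so we can delete $g_{i+1},\dots,g_j$. The chain $\alpha t\beta$ is traversable and holds along the remaining elements. Hence we can repeat this until at most $\ell$ pointers are left.

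To make the tree finite, take an automaton without $\varepsilon$-transitions that accepts the labels of sequences of at most $\mu$ moves. Let $\rho(w)$ be the set of its states reachable at $w$ by walks from the root. Among the non-root nodes choose one representative for each value of $(h(w),\rho(w))$. Let $F_x$ consist of the root and the representatives, and let $f(w)$ be the representative of $wf$. Property (i) is preserved. The sets $\rho(w)$ remain closed under transitions along edges, in both directions. So a node reachable in $\mu$ moves in $F_x$ is also reachable in $\mu$ moves in the tree, which gives (ii).
\end{proof}

\paragraph{Hubs.} The \emph{profile} of an element $x$ of $\M$ records:
\begin{itemize}
\item its concept names and the simple roles containing $(x,x)$;
\item the functions defined at $x$, the roles they carry, and the concept names of their values;
\item all tuples $(w,q,w',q')$, with $w,w'$ pointer words of length at most $\lambda$, such that $\A$ can run from $q$ to $q'$ along a walk from $x\cdot w$ to $x\cdot w'$ in $\M$.
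\end{itemize}
The number of profiles is computably bounded.

Let $H$ be a set of elements of $\M$, called \emph{hubs}, that contains all individuals. Write $x\le_k y$ if, for each word $w$ of at most $k$ function symbols, $x\cdot w$ and $y\cdot w$ are both undefined or have the same profile, and $x\cdot w\in H$ implies $y\cdot w=x\cdot w$. This is a preorder, and $x\le_ky$ implies $x\cdot w\le_{k-|w|}y\cdot w$ when $|w|\le k$ and these elements exist. Let $[x]_k$ be the class of $x$ in the associated equivalence $\equiv_k$.

The \emph{type} of $x$ is $[x]_n$. It is determined by the \emph{pattern} of $x$, which consists of the profile of $x\cdot w$ for each $w$ with $|w|\le n$, and the set of pairs $(w,x\cdot w)$ with $|w|\le n$ and $x\cdot w\in H$. So the number of types is computably bounded in $|H|$.

For each tie $f$ defined at $x$, we say that $x$ has the \emph{port} $(f,[x]_{n-1},[f(x)]_{n-1})$. The ports of $x$ depend only on its type. The \emph{opposite} of $(f,\sigma,\tau)$ is $(f^{-1},\tau,\sigma)$. A finite multiset of elements is \emph{balanced} if each port occurs in it as often as its opposite. The domain of $\M$ is balanced.

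Being balanced is expressed by a homogeneous linear system with one unknown per type and coefficients in $\{-1,0,1\}$. Each solution in $\mathbb N$ is a sum of minimal nonzero solutions, whose size is computably bounded in the dimensions of the system \cite{Pot91}. Hence every balanced multiset splits into balanced multisets of size at most $b(|H|)$, for a computable monotone function $b$.

An element is \emph{free} if it belongs to a balanced multiset without hubs. This depends only on its type. Split the domain of $\M$ into small balanced sets as above, and let $U$ be the union of those that meet $H$. Then $U$ is balanced, $H\subseteq U$, $|U|\le|H|\cdot b(|H|)$, and all elements outside $U$ are free.

\begin{lemma}\label{lem:hubs}
There is a set $H$ of hubs, of computably bounded size, such that for each $y\notin H$ there is a free $y'$ with $y'\le_ny$.
\end{lemma}

\begin{proof}
Let $H_0$ be the set of individuals, and let $H_{i+1}$ be the set of elements that are not free over $H_i$. Then $H_i\subseteq H_{i+1}$ and $|H_{i+1}|\le|H_i|\cdot b(|H_i|)$. Ports over $H_{i+1}$ refine those over $H_i$, so elements free over $H_{i+1}$ are free over $H_i$.

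Order patterns with the same profiles by inclusion of their sets of pairs. Let $S_i$ consist of the minimal ones among the patterns over $H_i$ of elements free over $H_i$. Each pattern in $S_{i+1}$ lies above one in $S_i$. Let $v_i$ be the vector whose entry $j$ is the number of patterns in $S_i$ with exactly $j$ pairs. Its dimension does not depend on $i$, and its entries are computably bounded in $i$.

If $S_{i+1}\ne S_i$, then $v_{i+1}$ is lexicographically smaller than $v_i$. Indeed, let $j$ be least such that the two sets differ on patterns with $j$ pairs. A pattern in $S_{i+1}\setminus S_i$ with $j$ pairs would lie strictly above a pattern of $S_i$ with fewer pairs. That pattern would belong to $S_{i+1}$ too, contradicting minimality. So entry $j$ decreases.

The decreasing sequences that obey our bounds on entries form a finitely branching tree without infinite branches. This tree is finite, and its height can be found by exhaustive search. So $S_{i+1}=S_i$ for a computably bounded $i$. Put $H=H_{i+1}$. Each $y\notin H$ is free over $H_i$, so its pattern over $H_i$ lies above a member of $S_i=S_{i+1}$. That member is the pattern over $H$ of a free element $y'$, and $y'\le_ny$.
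\end{proof}

\paragraph{Pieces.} Fix $H$ as in Lemma~\ref{lem:hubs}, and the corresponding $U$. A \emph{piece} is a finite set of nodes $d$, with \emph{origins} $o(d)$ in $\M$, equipped with tie functions. We require that $f(d)$ is defined iff $f(o(d))$ is, and that in this case
\begin{equation}\label{eq:piece}
f^{-1}(f(d))=d\qquad\text{and}\qquad o(f(d))\equiv_{n-1}f(o(d)).
\end{equation}
Any balanced multiset becomes a piece if we match the occurrences of each port with those of its opposite. We need two pieces.

The first, $G$, has no hubs among its origins, and has an origin of each free type. To get it, add up one small balanced multiset without hubs for each free type and match the ports. Then pass to a finite cover of girth greater than $\mu+2$. Every finite multigraph has such a cover, because free groups are residually finite. Only finitely many multigraphs can arise here, so search gives a computable bound on $|G|$.

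The second piece, $G_0$, contains $U$, with $o$ the identity on $U$ and with all ties of $\M$ inside $U$. As $U$ is balanced, the ports of the ties leaving $U$ can be grouped in opposite pairs. Consider such a pair: $(f,\sigma,\tau)$ at $x$ and $(f^{-1},\tau,\sigma)$ at $x'$. The $f$-successor of $x$ in $\M$ is free and has the latter port. So $G$ has a tie $f(c)=c'$ with these two ports. Take a fresh copy of $G$, remove this tie, and put $f(x)=c'$ and $f(c)=x'$. Doing so for all pairs gives a piece $G_0$. It has no loops or parallel edges. Every cycle not contained in $U$, and every path that leaves $U$ and returns to it, is longer than $\mu$.

Let $N$ be a computable bound on $|G|$ and $|G_0|$.

\paragraph{The new counter-model.} We build $\I$ from $G_0$ by repeating two steps forever.
\begin{enumerate}
\item To each node $d$ that has no bag yet, attach a \emph{bag}: a fresh copy of $F_{o(d)}$ with root $d$. Delete each non-root node $e$ with $h(e)\in H$, and redirect the pointers leading to $e$ to the hub $h(e)$ in $G_0$.
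\item To each remaining non-root node $e$ of a new bag, attach a fresh copy of $G$. Identify $e$ with a node of this copy such that $o(e)\le_nh(e)$. Such a node exists by Lemma~\ref{lem:hubs}.
\end{enumerate}
The pieces and bags form a tree under attachment, and each non-hub node lies in exactly one piece and one bag. Both $o$ and $h$ are defined on all nodes and fix the hubs, and $h$ commutes with pointers. We have $o(d)\le_nh(d)$ for all $d$, and $o(d)=h(d)$ if $d$ is the root of a bag. The common profile of $o(d)$ and $h(d)$ specifies the concept names of $d$, its simple loops, and the roles joining $d$ to each $f(d)$. By \eqref{eq:piece}, the two ends of a tie agree on its roles. There are no other edges in $\I$.

Theorem~\ref{thm:cells} follows from the next two lemmas.

\begin{lemma}
$\I^*$ is a stable model of $\K$, and has a support whose cells have at most $N$ elements.
\end{lemma}

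\begin{proof}
Loops, ties and simple pointers carry all the simple roles of a pair in $\M$, so the closure adds no simple edges. Each individual is the origin only of itself, so the nominal axioms hold. Each $f(d)$ has the concept names recorded in the profile of $o(d)$.

The ties and simple pointers at $d$ lead to pairwise distinct nodes other than $d$. For ties this holds because pieces have no loops or parallel edges. For simple pointers it holds because the images under $h$ are distinct. A simple pointer leads to a hub or to a piece other than that of $d$, so it can meet a tie only in a hub. But if a tie leads from $d$ to a hub $a$, then $d$ is in $G_0$, and by \eqref{eq:piece} $a$ is tied to $o(d)=h(d)$ in $\M$. So no simple pointer leads from $d$ to $a$. It follows that all axioms hold, except possibly at-most restrictions.

The only other simple edges at $d$ come from simple pointers leading from some $e$ to $d$. In this case $h(d)$ does not own $h(e)$. So these edges do not contribute to at-most restrictions at $d$, and no simple pointer leads from $d$ to $e$. Thus $\I^*\models\K$. Moreover, the ties and simple pointers form a support each of whose cells lies in one piece.

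For stability, write $\mn{Pred}_t(y)$ as the union of two sets: the predecessors witnessed by walks that avoid hubs, and those witnessed by walks that visit a hub. A walk of the first kind has at most $2\kappa+1$ moves, each within one piece or bag. There are finitely many shapes of pieces and bags, so the size of the first set is bounded independently of $y$. The second set is determined by the pairs of a hub and a state of $\A$ from which $y$ is reachable in a final state. So it takes finitely many values. Hence there is no infinite strictly increasing sequence.
\end{proof}

\begin{lemma}
$\I^*\not\models Q$.
\end{lemma}

\begin{proof}
Suppose that a disjunct of $Q$ has a match in $\I^*$. For each role atom fix a witnessing walk in $\I$ with an accepting run of $\A$. Cut these walks into \emph{segments} at all visits to hubs. Link two segments if they have ends at the same variable and this variable is not mapped to a hub. Each connected group of segments has at most $2m$ members, so it splits into at most $\mu$ moves.

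For each group we shall define a map $\varphi$ from the endpoints of its moves to $\M$. It will fix hubs and send each $d$ to an element with the profile of $o(d)$. It will also \emph{preserve moves}: if the run goes from $q$ to $q'$ along a move from $d$ to $d'$, then $\A$ can run from $q$ to $q'$ along a walk from $\varphi(d)$ to $\varphi(d')$. These maps, with $h$ used for variables outside role atoms, combine to a match in $\M^*=\M$. This is a contradiction.

Empty moves and simple loops are preserved automatically, so we discard them. If nothing is left, take $\varphi=h$. No move has a hub in its interior, so each remaining move is a tie in one piece or follows pointers of one bag. The moves of the group are connected through non-hub endpoints. Hence the pieces and bags containing them form a subtree, and the moves within each of them are connected in the same way. Except at the top of this subtree, the node attaching a piece or bag to its parent is a non-hub endpoint of moves in both.

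We define $\varphi$ top down, ensuring that $o(d)\le_k\varphi(d)$ for some $k$ depending on $d$. We begin with $k=n$. Each extension step uses a new move and lowers $k$ by at most $\lambda$, so $k\ge\lambda$ before each step.

\emph{The top is a bag.} Put $\varphi=h$ on it. This fixes hubs and preserves moves, and $o(e)\le_nh(e)$.

\emph{A piece.} If the piece is not the top, $\varphi$ is already defined at its attachment node. If it is the top, let $\varphi$ be the identity on the endpoints in $U\subseteq G_0$; this preserves the moves inside $U$. If the top piece has no such endpoints, pick one endpoint $d$ and put $\varphi(d)=o(d)$. In all cases, by the girth conditions, the other moves in the piece form a forest, and $\varphi$ is defined at exactly one node of each tree. Extend it along the trees by $\varphi(f(d))=f(\varphi(d))$. By \eqref{eq:piece},
\[o(f(d))\equiv_{n-1}f(o(d))\le_{k-1}f(\varphi(d)).\]
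The move is preserved because $f$ carries the same roles at $o(d)$ and $\varphi(d)$.

\emph{A bag below the top.} Its root $d$ satisfies $h(d)=o(d)\le_k\varphi(d)$. The moves in the bag come from moves in $F_{o(d)}$ whose endpoints are reachable from the root in at most $\mu$ moves. By Lemma~\ref{lem:bags}, for each endpoint $e$, hubs included, we can fix a pointer word $w_e$ of length at most $\lambda$ with $h(e)=h(d)\cdot w_e$, taking $w_d$ empty. Put $\varphi(e)=\varphi(d)\cdot w_e$. Then
\[o(e)\le_nh(e)\le_{k-\lambda}\varphi(e),\]
and in particular hubs are fixed. The image under $h$ of a move from $e$ to $e'$ is a walk from $h(d)\cdot w_e$ to $h(d)\cdot w_{e'}$. Its effect on $\A$ is recorded in the profile of $h(d)$, which is also the profile of $\varphi(d)$. So the move is preserved.
\end{proof}

\section{From small cells to finite counter-models}\label{sec:tiles}

The guarded negation fragment (GNFO) of first-order logic, with equality and constants, is built from atoms using $\land$, $\lor$, $\exists$ and negations $\alpha\land\neg\psi$, where the atom $\alpha$ contains all free variables of $\psi$. Its satisfiability problem is decidable, and every satisfiable sentence has a finite model \cite{BCS15}; see \cite[Theorem~2.2]{BBC18} for the formulation with constants.

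\begin{theorem}\label{thm:tiles}
Given $N$, one can compute a GNFO sentence $\Phi$ such that:
\begin{enumerate}
\item[(i)] if $Q$ has a stable counter-model with a support whose cells have at most $N$ elements, then $\Phi$ is satisfiable;
\item[(ii)] if $\Phi$ has a finite model, then $Q$ has a finite counter-model.
\end{enumerate}
\end{theorem}

For $N$ from Theorem~\ref{thm:cells}, it follows that $Q$ has a finite counter-model iff $\Phi$ is satisfiable. This proves Theorem~\ref{thm:main}(a).

GNFO can express neither counting nor the closure under $\R$. We handle counting by storing a whole cell in one atom. We handle the closure by certifying $(\star)$ locally, which allows long walks to be shortened.

For each goal $g=(t,B)$, the words $w$ of roles with $tw\subR t$ form a regular language, recognised by $\eta$. Fix an automaton $\mathbb B_g$ for it, without $\varepsilon$-transitions, using disjoint states for distinct goals. Introduce concept names $T_g$ for all goals, and $\mn{Fw}_q$, $\mn{Bw}_q$ for all states $q$ of these automata.

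\begin{definition}
A \emph{tile} is a finite set with two disjoint subsets, the \emph{core} and the \emph{rim}, an interpretation over their union, and functions $\nu_q$ from this union to the tile. It must satisfy the following conditions.
\begin{enumerate}
\item[(T1)] Core elements satisfy all TBox axioms except the nominal axioms. Either each $A_a$ has exactly one core element, different for different $a$ (a \emph{root tile}), or no $A_a$ has any (an \emph{ordinary tile}).
\item[(T2)] Each edge has an end in the core. The closure under $\R$ adds no simple edges at core elements. No rim element counts a core element.
\item[(T3)] If $(z,z')\in t$ with $t$ non-simple, then $z'\in T_g$ for a goal $g=(t,B)$, or $z\in T_g$ for a goal $g=(t^-,B)$.
\item[(T4)] Let $z\in T_g$. Then $z\in\mn{Fw}_q$ for initial states $q$ of $\mathbb B_g$, and $z\in\mn{Bw}_q$ for its final states $q$. For states of either kind, $z\in\mn{Fw}_q\cap\mn{Bw}_q$ implies $\nu_q(z)=z$.
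\item[(T5)] Let $(z,z')\in r$, and let $\mathbb B_g$ have a transition from $q$ to $q'$ reading $r$. Then $z\in\mn{Fw}_q$ implies $z'\in\mn{Fw}_{q'}$, and $z'\in\mn{Bw}_{q'}$ implies $z\in\mn{Bw}_q$. If both $z\in\mn{Fw}_q$ and $z'\in\mn{Bw}_{q'}$, then $\nu_q(z)=\nu_{q'}(z')$.
\end{enumerate}
The \emph{tag} of $z$ is the tuple consisting of $z$ and all $\nu_q(z)$.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:tiles}]
We first cut a counter-model $\J$ as in (i) into tiles. Interpret $T_g$ as the set of $g$-targets. For a state $q$ of $\mathbb B_g$, put $z$ in $\mn{Fw}_q$ if $\mathbb B_g$ can go from an initial state to $q$ along a walk from a $g$-target to $z$. Put $z$ in $\mn{Bw}_q$ if it can go from $q$ to a final state along a walk from $z$ to a $g$-target. If both hold, then by $(\star)$ all targets witnessing either fact coincide, and we let $\nu_q(z)$ be this target. Otherwise let $\nu_q(z)=z$. Then (T4) and (T5) hold throughout $\J$.

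Merge the cells containing individuals into one. For each cell $C$ form a tile with core $C$. For each $x\in C$ it has the simple loops at $x$, all simple edges between $x$ and the elements it owns, and one $t$-edge to a $(t,B)$-target for each axiom $A\sub\exists t.B$ with $x\in A$. The rim consists of the ends of these edges outside $C$. We add the values of the functions $\nu_q$ on the core and rim as further elements. If a rim element counted a core element in this tile, the two would be tied, which is impossible. The other conditions are immediate. The size of these tiles is computably bounded in $N$. From now on we consider only tiles within this bound, one for each isomorphism type, each with a fixed enumeration.

\emph{The sentence.} Each ordinary tile $\Pi$ gets a predicate $\mn{Tile}_\Pi$ with one argument per element. Let $\Pi_0$ be a root tile, with a tuple $\bar c$ of constants for its elements. For any tile $\Pi$, let $\psi_\Pi(\bar x)$ say that:
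\begin{itemize}
\item the entries of $\bar x$ are distinct and satisfy all concept and role facts of $\Pi$;
\item for each rim element $y$ of $\Pi$ there is a core element $y'$ of a tile $\Pi'$, with the same concept names as $y$, and a tuple $\bar z$ in which the tag of $y'$ equals the tag of $y$ in $\bar x$. Here either $\Pi'=\Pi_0$ and $\bar z=\bar c$, or $\Pi'$ is ordinary and $\mn{Tile}_{\Pi'}(\bar z)$ holds.
\end{itemize}
Obtain $Q_\ell$ from $Q$ by replacing each atom $r(x,y)$ with a formula saying that some walk from $x$ to $y$ has a label $w$ with $|w|\le\ell$ and $w\subR r$. Let $\Phi$ be the disjunction, over all $\Pi_0$, of
\[\psi_{\Pi_0}(\bar c)\ \land\bigwedge_{\Pi\text{ ordinary}}\forall\bar x\,\big(\mn{Tile}_\Pi(\bar x)\to\psi_\Pi(\bar x)\big)\ \land\ \neg Q_\ell .\]
The query $Q_\ell$ is positive existential. So is $\psi_\Pi$, apart from the inequalities, which are guarded or ground. Thus $\Phi$ can be written in GNFO. Interpreting $\bar c$ and the predicates $\mn{Tile}_\Pi$ by the tiles of $\J$ proves (i).

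\emph{The finite model.} For (ii), let $\N$ be a finite model of the disjunct for $\Pi_0$. An \emph{instance} is the pair $(\Pi_0,\bar c)$, or a pair $(\Pi,\bar a)$ with $\N\models\mn{Tile}_\Pi(\bar a)$. The domain of $\I$ is the disjoint union of the cores of all instances. An element $d$ takes its concept names from its tile, and its tag $\nu(d),(\nu_q(d))_q$, a tuple over $\N$, from its instance.

For each instance, send the core to its copy, and each rim element to an element of $\I$ with the same concept names and tag, as provided by $\psi_\Pi$. This map is injective, because the entries of an instance are distinct. The edges of $\I$ are the images of the edges of tiles under these maps. Then $\nu$ preserves concept names and roles from $\I$ to $\N$. Conditions (T3)--(T5) hold in $\I$, with $\nu_q(z)=z$ read as $\nu_q(z)=\nu(z)$.

By (T2), the closure adds no simple edges to $\I$. By (T1) and injectivity, the edges that an element gets from its own instance satisfy its restrictions. In other instances it can occur only on the rim, so by (T2) their edges do not affect its at-most restrictions. There is exactly one root instance. So, after naming the individuals, $\I^*\models\K$.

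It remains to show that $\I^*\not\models Q$. By (T4) and (T5):
\begin{quote}
$(\star\star)$ If $d,d'\in T_g$ with $g=(t,B)$, and $\I$ has a walk from $d$ to $d'$ with a label $w$ such that $tw\subR t$, then $\nu(d)=\nu(d')$.
\end{quote}
Indeed, along an accepting run of $\mathbb B_g$ each element lies in $\mn{Fw}_q\cap\mn{Bw}_q$ for the current state $q$. So the value of $\nu_q$ stays the same throughout. It is $\nu(d)$ at the beginning and $\nu(d')$ at the end.

Call $(d,t,e)$ a \emph{leap} if $(\nu(d),\nu(e))\in t^\N$, $\I$ has a walk from $d$ to $e$ with a label $w\subR t$, and, for non-simple $t$, the pair $(d,e)$ satisfies the conclusion of (T3). Every edge of $\I$ is a leap. Given $(d,e)\in r^{\I^*}$, take a shortest sequence of consecutive leaps from $d$ to $e$ whose roles form a word $u\subR r$. We claim that $|u|\le\ell$.

Suppose not. Colour each non-simple leap by a goal and an end witnessing (T3), and give simple leaps one more colour. Lemma~\ref{lem:shortcut} yields $u=\alpha tvt\beta$ with $tvt\subR t$ and $\alpha t\beta\subR r$, where the two leaps $(x,t,y)$ and $(x',t,y')$ have the same colour. If $y,y'\in T_{(t,B)}$, then $\nu(y)=\nu(y')$ by $(\star\star)$. If $x,x'\in T_{(t^-,B)}$, then $\nu(x)=\nu(x')$ by $(\star\star)$ applied to the reversed walk from $x'$ to $x$. In both cases $(x,t,y')$ is a leap, and it shortens the sequence. This proves the claim.

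Consequently, $\nu$ turns any match of $Q$ in $\I^*$ into a match of $Q_\ell$ in $\N$, and there is none.
\end{proof}

\section{RBoxes that are not benign}\label{sec:undec}

We now prove Theorem~\ref{thm:main}(b). A \emph{domino system} is a finite set $\Theta$ with horizontal and vertical compatibility relations $E_1,E_2\subseteq\Theta^2$. The systems that tile some torus $\mathbb Z_k\times\mathbb Z_k$ are recursively inseparable from those that do not tile $\mathbb N\times\mathbb N$ \cite{GK72}. So it suffices to build $\K$ and $Q$ such that a tiling of a torus yields a finite counter-model, and any counter-model yields a tiling of $\mathbb N\times\mathbb N$.

Suppose that $\R$ is not benign. By Theorem~\ref{thm:char}, there are a role $r$ and a proper chain $u$ such that $ru\subR r$ and no role letter of $u$ crosses $u$. Let $\delta\ge1$ bound the displacement of walks in $Z_u$ labelled by factors of words from $L(s)$, for all role letters $s$ of $u$.

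The idea is to give each number a list of all smaller numbers. The role $r$ reaches the whole list, while $u$, helped by a few colours, recognises consecutive items. For a concept $C$, let $\langle u\rangle C$ be the \dl{ALCOI} concept stating that $u$ leads to an element of $C$. All symbols below, except those in $r$ and $u$, are fresh. Indices of the concepts $C_i$ are taken modulo $\delta+2$. The TBox declares $f$ functional and contains
\begin{align*}
\{o\}&\sub\mn{Num}\sqcap\exists\mn{init}.(\mn{Pt}\sqcap\exists\mn{co}_1.\{o\}\sqcap\exists\mn{co}_2.\{o\}),\\
\mn{Num}&\sub\exists f.\mn{Num},\qquad\mn{Pos}\equiv\mn{Num}\sqcap\neg\{o\},\\
\mn{Pos}&\sub\exists f^-.\mn{Num}\sqcap\exists\mn{list}.\exists r.(C_0\sqcap\exists\mn{val}.\{o\}),\\
C_i&\sub\mn{Last}\sqcup\langle u\rangle(C_{i+1}\sqcap\exists\mn{val}.\mn{Pos}),\\
\mn{Pt}&\sub\exists\mn{co}_1.\mn{Num}\sqcap\exists\mn{co}_2.\mn{Num}\sqcap\exists\mn{nb}_1.\mn{Pt}\sqcap\exists\mn{nb}_2.\mn{Pt}\sqcap\textstyle\bigsqcup_{\theta\in\Theta}A_\theta .
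\end{align*}
We use the positive existential abbreviations
\begin{align*}
\mn{in}(x,c)&:=\exists z\;\mn{list}(x,z)\land r(z,c),\\
y<x&:=\exists c\;\mn{in}(x,c)\land\mn{val}(c,y),\qquad x\mathbin\#y:=x<y\lor y<x,\\
\mn{next}(c,c')&:=\textstyle\bigvee_iC_i(c)\land u(c,c')\land C_{i+1}(c').
\end{align*}
The query $Q$ is the union of the existential closures of the following formulas, for $\{i,j\}=\{1,2\}$ and $(\theta,\theta')\notin E_i$:
\begin{align}
&\mn{next}(c,c')\land\mn{val}(c,y)\land\mn{val}(c',y')\land f(z,y')\land z\mathbin\#y,\tag{Q1}\\
&\mn{in}(x,c)\land\mn{Last}(c)\land\mn{val}(c,y)\land f(z,x)\land z\mathbin\#y,\tag{Q2}\\
&\mn{nb}_i(p,p')\land\mn{co}_i(p,y)\land\mn{co}_i(p',y')\land f(y,z)\land z\mathbin\#y',\tag{Q3}\\
&\mn{nb}_i(p,p')\land\mn{co}_j(p,y)\land\mn{co}_j(p',y')\land y\mathbin\#y',\tag{Q4}\\
&\mn{co}_i(p,y)\land\mn{co}_i(p',y')\land f(y,y')\notag\\
&\qquad{}\land\mn{co}_j(p,z)\land\mn{co}_j(p',z)\land A_\theta(p)\land A_{\theta'}(p').\tag{Q5}
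\end{align}

\begin{lemma}
If $Q$ has a counter-model, the domino system tiles $\mathbb N\times\mathbb N$.
\end{lemma}

\begin{proof}
Let $a_0=o$ and $a_{k+1}=f(a_k)$. These elements need not be distinct. We prove two statements by induction on $k$.
\begin{itemize}
\item[$(I_k)$] For each $x\in\mn{Num}\setminus\{a_0,\dots,a_k\}$ there is $c\in C_k$ with $\mn{in}(x,c)$ and $\mn{val}(c,a_k)$.
\item[$(J_k)$] Each $z\in\mn{Num}\setminus\{a_k\}$ satisfies $z\mathbin\#a_k$.
\end{itemize}
The TBox gives $(I_0)$. To derive $(J_k)$ from $(I_0),\dots,(I_k)$, take the least $i$ with $a_i\in\{z,a_k\}$ and apply $(I_i)$ to the other element of this pair.

For $(I_{k+1})$, let $x\in\mn{Num}\setminus\{a_0,\dots,a_{k+1}\}$ and take $c$ from $(I_k)$. The element $x$ has an $f$-predecessor in $\mn{Num}$. If $c\in\mn{Last}$, this predecessor is $a_k$ by (Q2) and $(J_k)$, so $x=a_{k+1}$, which is excluded. Hence $u$ leads from $c$ to some $c'\in C_{k+1}$ with a value $y'\in\mn{Pos}$. As $ru\subR r$, we have $\mn{in}(x,c')$. The element $y'$ has an $f$-predecessor in $\mn{Num}$, which is $a_k$ by (Q1) and $(J_k)$. So $y'=a_{k+1}$, as required.

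There is an element of $\mn{Pt}$ with coordinates $(a_0,a_0)$. By (Q3), (Q4) and the statements $(J_k)$, if there is one with coordinates $(a_i,a_j)$, then there are ones with coordinates $(a_{i+1},a_j)$ and $(a_i,a_{j+1})$. For each $(i,j)$ choose such an element and a domino that it carries. By (Q5) this is a tiling.
\end{proof}

\begin{lemma}
If the domino system tiles $\mathbb Z_k\times\mathbb Z_k$, then $Q$ has a finite counter-model.
\end{lemma}

\begin{proof}
Let $\mn{Num}=\{0,\dots,k-1\}$, with $o=0$ and $f$ the successor modulo $k$. Let $\mn{Pt}$ be the tiled torus, with its coordinates and neighbours, and let $\mn{init}$ lead from $o$ to $(0,0)$. For each number $x>0$ add a fresh copy of $P_{ru^{x-1}}$ and a $\mn{list}$-edge from $x$ to its start. For $0\le j<x$, let $c_j$ be the spine point reached after $ru^j$. Put $c_j$ in $C_j$, give it the value $j$, and put $c_{x-1}$ in $\mn{Last}$. The closure under $\R$ is a finite model of $\K$.

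Apart from loops, the closure adds edges only inside the copies. So $<$ is the usual order on $\mn{Num}$, and $\#$ is inequality.

We claim that $\mn{next}$ holds only for the pairs $(c_j,c_{j+1})$. In a copy, give both the start and $c_0$ position $0$. Consider a walk labelled from $L(s)$, for a role letter $s$ of $u$. If it avoids the start, it is a walk in $Z_u$. If it visits the start, both its ends have positions between $0$ and $\delta$. In both cases its displacement is at most $\delta$. If $u$ has $p$ role letters, then $u$ changes the position by at most $p\delta$, and $c_j$ has position $jp$. So $u(c_j,c_{j'})$ implies $|j-j'|\le\delta$. Together with $j'\equiv j+1\pmod{\delta+2}$, this gives $j'=j+1$.

With these readings of $\#$ and $\mn{next}$, none of (Q1)--(Q5) has a match.
\end{proof}

\section{Conclusions and Discussion}

In the presence of nominals, inverses and counting, finite UCQ entailment over a regular RBox is decidable exactly when the RBox propagates roles only along transitive chains. The transitivity declarations of \dl{SOI}, \dl{SOF} and \dl{SIF} are the simplest recursive axioms of this kind. A single non-transitive subrole of a transitive role already lies on the other side, even if no number restriction mentions it.

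The bound in Lemma~\ref{lem:hubs} comes from a well-foundedness argument, and our proof gives no primitive recursive bound on the running time. The decidability proof uses finiteness to choose targets and to balance ports, so it does not settle unrestricted entailment for benign RBoxes. Counting over non-simple roles and RBoxes that are not regular also remain outside the classification.

\appendix

\section{Proof of Theorem~\ref{thm:main}(c)}\label{app:dec}

By the proof of Theorem~\ref{thm:char}, it suffices to check condition (2) for chains over the role names of $\R$. We have $\eta(C\sqcap C')=\eta(C)\eta(C')$, and $\eta(\exists s.C)$ can be computed from $s$ and $\eta(C)$. So saturation yields one representative test for each value that $\eta$ takes on tests. Replacing tests with their representatives affects neither being crossed nor having a pivot, so we may work over a finite alphabet.

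A proper chain $u$ is crossed by some role iff all its powers are traversable, which depends only on $\eta(u)$. It has a pivot iff it has a factorisation $atb$ such that $\eta(t)\eta(b)\eta(a)\eta(t)$ witnesses containment in $t$. Both properties define effectively regular languages, and condition (2) is an inclusion between them.

\section{Proof of Corollary~\ref{cor:shoiq}}\label{app:cor}

After equivalent roles are replaced by representatives, keeping $r^-\sub r$ where $r$ is equivalent to $r^-$, the hierarchy becomes a regular RBox. All letters of a word in $L(r)$ are subroles of $r$. If the word has at least two letters, they are all subroles of one transitive role.

Suppose that the subroles of each transitive role are transitive and linearly ordered. If a chain is crossed by some role, then all its role letters are subroles of one transitive role. The greatest of them is a pivot. By Theorem~\ref{thm:char}, the RBox is benign.

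Conversely, let the RBox be benign, and let $s,s'$ be subroles of a transitive role $t$. From $ts\subR t$ we get $ss\subR s$, so $s$ is transitive. From $tss'\subR t$ we get $ss'ss'\subR ss'$. So the path $P_{ss'ss'}$ has a point $i$, a walk from $0$ to $i$ labelled from $L(s)$, and a walk from $i$ to $4$ labelled from $L(s')$. If $i\ge2$, the first walk reads $s'$, so $s'$ is a subrole of $s$. Otherwise the second walk reads $s$, so $s$ is a subrole of $s'$. The corollary now follows from Theorem~\ref{thm:main}.

\begin{thebibliography}{99}
\bibitem{BBC18} V. B\'ar\'any, M. Benedikt, B. ten Cate. Some model theory of guarded negation. \emph{J. Symb. Log.}, 2018. Revised version: arXiv:2005.06299.
\bibitem{BCS15} V. B\'ar\'any, B. ten Cate, L. Segoufin. Guarded negation. \emph{J. ACM}, 2015.
\bibitem{BK22} B. Bednarczyk, E. Kiero\'nski. Finite entailment of local queries in the Z family of description logics. \emph{AAAI}, 2022.
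\bibitem{DK19} D. Danielski, E. Kiero\'nski. Finite satisfiability of unary negation fragment with transitivity. \emph{MFCS}, 2019. arXiv:1809.03245.
\bibitem{Fine85} K. Fine. Logics containing K4. Part II. \emph{J. Symb. Log.}, 1985.
\bibitem{GGGIM20} T. Gogacz, V. Guti\'errez-Basulto, A. Gutowski, Y. Ib\'a\~nez-Garc\'ia, F. Murlak. On finite entailment of non-local queries in description logics. \emph{KR}, 2020. arXiv:2006.16869.
\bibitem{GGIJM19} T. Gogacz, V. Guti\'errez-Basulto, Y. Ib\'a\~nez-Garc\'ia, J. C. Jung, F. Murlak. On finite and unrestricted query entailment beyond SQ with number restrictions on transitive roles. \emph{IJCAI}, 2019. arXiv:2010.11503.
\bibitem{GIM18} T. Gogacz, Y. Ib\'a\~nez-Garc\'ia, F. Murlak. Finite query answering in expressive description logics with transitive roles. \emph{KR}, 2018. arXiv:1808.03130.
\bibitem{GMPRS26} T. Gogacz, F. Murlak, M. Przyby{\l}ko, A. Rogova, M. Skrzypczak. Partially finite model reasoning in description logics. arXiv:2604.25549, 2026.
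\bibitem{GK72} Yu. Gurevich, I. Koryakov. A remark on Berger's paper on the domino problem. \emph{Siberian Math. J.} 13:319--321, 1972.
\bibitem{GGIM22} V. Guti\'errez-Basulto, A. Gutowski, Y. Ib\'a\~nez-Garc\'ia, F. Murlak. Finite entailment of UCRPQs over ALC ontologies. \emph{KR}, 2022.
\bibitem{HKS06} I. Horrocks, O. Kutz, U. Sattler. The even more irresistible SROIQ. \emph{KR}, 2006.
\bibitem{LST05} C. Lutz, U. Sattler, L. Tendera. The complexity of finite model reasoning in description logics. \emph{Inf. Comput.}, 2005.
\bibitem{Pot91} L. Pottier. Minimal solutions of linear Diophantine systems: bounds and algorithms. \emph{RTA}, 1991.
\bibitem{PH09} I. Pratt-Hartmann. Data-complexity of the two-variable fragment with counting quantifiers. \emph{Inf. Comput.}, 2009.
\bibitem{Rud16} S. Rudolph. Undecidability results for database-inspired reasoning problems in very expressive description logics. \emph{KR}, 247--257, 2016.
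\bibitem{RG10} S. Rudolph, B. Glimm. Nominals, inverses, counting, and conjunctive queries or: why infinity is your friend! \emph{J. Artif. Intell. Res.}, 2010. arXiv:1401.3849.
\end{thebibliography}
\end{document}
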